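# Lossless Multiplier Conditions and Global Design of Quadratic Guaranteed Cost Certificates for Uncertain Nonlinear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with guaranteed cost control, by linear state feedback, of nonlinear quadratic systems with norm-bounded uncertainty and bounded inputs. Merola, Cosentino, Colacino and Amato gave a sufficient condition for a quadratic Lyapunov function to certify such a controller on a given polytope. We replace it by a necessary and sufficient condition, consisting of Linear Matrix Inequalities (LMIs) with matrix multipliers. The choice of multipliers is not convex in general. However, at the price of a factor $1+\epsilon$ in the size of the polytope, it can be restricted to an explicit finite list. For a fixed number of nonlinear and uncertain channels, the length of the list is quasi-polynomial in $1/\epsilon$ and in the conditioning of the data, independently of the state dimension. For semidefinite or unstructured quadratic terms and a known linear part, a single LMI problem achieves the same factor. On a family of planar systems, the gain over the earlier condition is unbounded. For general quadratic systems, approximating the largest certifiable polytope is NP-hard, even within an exponential factor.

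## 1 Introduction

The aim of this paper is to remove the conservatism of the LMI approach to guaranteed cost control of nonlinear quadratic systems (NQSs), within the class of linear gains and quadratic Lyapunov functions.

For linear systems with norm-bounded uncertainty, the corresponding theory is exact [4,5]. For NQSs, polytopic conditions for stability and stabilization were introduced in [2,3], and saturating inputs were considered in [6]. Theorem 1 of Merola et al. [1] adds uncertainty, input bounds and a quadratic cost. It requires a scalar search and one decrease LMI for each vertex of the polytope.

Later work avoids the vertices by means of Petersen's lemma [7,8], gain scheduling for bilinear systems [9], or local quadratic constraints [10]. The closest synthesis result is that of Enayati Kafshgarkolaei and Hemati [8]. All these conditions are sufficient only. Direct optimization of the quadratic Lyapunov function [11,12] and sum-of-squares synthesis [13] lead to nonconvex problems. Hardness results for other questions on polynomial and quadratic systems can be found in [14,15].

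We call a *certificate* the object produced by [1, Theorem 1]. It consists of a linear gain and a quadratic function that proves the cost and input bounds on an ellipsoid containing the polytope $\mathcal P$. Our results are the following.

**i)** For the full model of [1], a set of LMIs with multipliers describes exactly the certificates (Theorem 1). For a prescribed loss $1+\epsilon$, the number of decrease LMIs is logarithmic in the conditioning of the data.

**ii)** The multipliers can be taken from an explicit finite list, so that a certificate for $\mathcal P$ is found whenever $(1+\epsilon)\mathcal P$ has one (Theorem 2). For a fixed number of nonlinear and uncertain channels, the list has quasi-polynomial length. This is a complexity bound, and the constants are large.

**iii)** For semidefinite or unstructured quadratic terms and a known linear part, one LMI problem with no search parameter gives the same guarantee (Theorem 3). With an uncertain linear part, it loses only constant factors in the polytope and in the uncertainty level. The conditions of [1,8] can lose an unbounded factor on this class.

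**iv)** Unless P = NP, no polynomial-time condition has a comparable guarantee for all NQSs (Theorem 4).

The conditions of [1,8] freeze one factor of each quadratic term and treat it as an independent parameter. We instead compare the whole cubic part of the Lyapunov derivative with a one-parameter family of quadratic forms, through an arithmetic–geometric mean (AM–GM) inequality that loses nothing. Separating the linear dynamics from the other terms by multipliers is a classical idea [16,10].

Section 2 states the problem and the lemmas. Section 3 contains the main results and their $\mathcal L_2$ counterpart. Section 4 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, $\mathrm{symm}(M)=M+M^T$ and $t_+=\max\{t,0\}$. For $\Theta\ge0$, we set $\mathcal E(\Theta)=\{\Theta^{1/2}y:|y|\le1\}$.

## 2 Problem statement and preliminaries

### 2.1 Uncertain NQSs

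Let $\zeta=(x,u)\in\mathbb R^{n+m}$. The model of [1] is

$$
\dot x=Ax+Bu+DHE\zeta+q_H(\zeta)+B_ww,\qquad z=Cx, \tag{1}
$$

where the $i$-th component of $q_H(\zeta)$ is

$$
x^T(F_i+DHR_i)x+x^T(G_i+DHS_i)u .
$$

The matrix $H$ is unknown and may depend measurably on time. Throughout, it ranges over $\|H\|\le1$. The inputs must satisfy

$$
|u_i|\le u_{i,\max},\qquad i=1,\dots,m. \tag{2}
$$

We take $B_w=0$ until Section 3.5.

Fix $B_c\in\mathbb R^{n\times k_1}$ with orthonormal columns and $C_c\in\mathbb R^{k_2\times(n+m)}$ with orthonormal rows. We require that, for all $H$, both $DHE\zeta$ and $q_H(\zeta)$ lie in the range of $B_c$ and depend on $\zeta$ only through $C_c\zeta$. Identity matrices always qualify.

We call $k=k_1+k_2$ the *number of channels*. For instance, $k_1$ may count the equations that contain nonlinear or uncertain terms, and $k_2$ the variables that occur in those terms.

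### 2.2 Problem statement

Let $\mathcal P=\mathrm{conv}\{x_{(1)},\dots,x_{(r)}\}$ contain the ball $|x|\le r_0$, with $r_0>0$. Given $Q,R>0$, put $\mathcal Q=\mathrm{diag}(Q,R)$ and $J_2=\int_0^\infty\zeta^T\mathcal Q\zeta\,dt$.

**Definition 1.** Let $P>0$, $V(x)=x^TPx$ and $u=Kx$. The pair $(P,K)$ is a *certificate* for $\mathcal P$ if:

- **(C1)** $V\le1$ on $\mathcal P$;
- **(C2)** the bounds (2) hold whenever $V(x)\le1$;
- **(C3)** $\dot V+\zeta^T\mathcal Q\zeta<0$ for all $H$, whenever $0<V(x)\le1$.

By (C3), the ellipsoid $\{V\le1\}$ is invariant, $V$ decays exponentially on it, and $J_2\le x_0^TPx_0$ for every initial state in it. Hence $K$ satisfies (2) and is a Quadratic Guaranteed Cost Controller (QGCC) with cost matrix $P$, in the sense of [1]. Cost levels other than $1$ are obtained by scaling $Q$ and $R$.

The proof of [1, Theorem 1] establishes precisely (C1)–(C3). Our problem is to describe all certificates, and to find one whenever a slightly larger polytope has one.

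### 2.3 Some ancillary results

Put $X=P^{-1}$, $Y=KX$, $\mathcal S=\{p:p^TXp=1\}$ and

$$
Z=\begin{pmatrix}X\\Y\end{pmatrix},\qquad L=\begin{pmatrix}B_c^T\\C_cZ\end{pmatrix},\qquad \Psi=-\mathrm{symm}(AX+BY)-Z^T\mathcal QZ,
$$

$$
a_H(p)=p^T\Psi p-2p^TDHEZp,\qquad c_H(p)=p^Tq_H(Zp).
$$

Two constants depend only on the data:

$$
\omega_-=r_0^2\lambda_{\min}(Q),\qquad \omega_+=r_0^{-2}\|AQ^{-1}A^T+BR^{-1}B^T\| .
$$

**Lemma 1.**

i) Condition (C3) holds if and only if $a_H>2|c_H|$ on $\mathcal S$ for all $H$.

ii) Condition (C1) implies $\Psi\le\omega_+X$ and $Z^T\mathcal QZ\ge\omega_-X$.

iii) Let $(P_0,K)$ be a certificate for $\lambda\mathcal P$, with $\lambda\ge1$. Then $(\lambda^2P_0,K)$ is a certificate for $\mathcal P$, and it satisfies

$$
a_H>2\lambda|c_H|+(\lambda^2-1)\omega_-\quad\text{on }\mathcal S,\text{ for all }H. \tag{3}
$$

*Proof.* i) The points with $0<V\le1$ are $x=tXp$, where $p\in\mathcal S$ and $0<|t|\le1$. At such a point, $\dot V+\zeta^T\mathcal Q\zeta=-t^2a_H(p)+2t^3c_H(p)$.

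ii) Condition (C1) gives $X\ge r_0^2I$. Completing the square yields $\Psi\le AQ^{-1}A^T+BR^{-1}B^T\le\omega_+X$. Also, $Z^T\mathcal QZ\ge\lambda_{\min}(Q)X^2\ge\omega_-X$.

iii) Conditions (C1) and (C2) are immediate. Let $X,Z,\mathcal S$ refer to $\lambda^2P_0$. For $p\in\mathcal S$, apply i) to $(P_0,K)$ at the vector $p/\lambda$, whose associated state and input are $\lambda Zp$. This gives

$$
a_H(p)-(\lambda^2-1)p^TZ^T\mathcal QZp>2\lambda|c_H(p)| .
$$

Now ii) gives (3), and i) gives (C3). ∎

For $\tau\ge0$ and $\xi=(B_c^Tp,\,C_c\zeta)\in\mathbb R^k$, define

$$
\varphi_\tau(\xi)=\max_H\Big\{2p^TDHE\zeta+3\tau^{1/3}|p^Tq_H(\zeta)|^{2/3}\Big\}. \tag{4}
$$

The right-hand side depends on $(p,\zeta)$ only through $\xi$. The function $\varphi_\tau$ is continuous, nonnegative, homogeneous of degree two, and nondecreasing in $\tau$.

**Definition 2.** A $k\times k$ matrix $\Theta>0$ is a *$\tau$-multiplier* if $\varphi_\tau\le1$ on $\mathcal E(\Theta)$. Equivalently, $\varphi_\tau(\xi)\le\xi^T\Theta^{-1}\xi$ for all $\xi$.

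This notion does not involve $A$, $B$, the cost, the polytope or the unknowns $X,Y$.

Given $\epsilon\in(0,1]$, set

$$
\tau_j=\frac{\epsilon\omega_-}{3}\,e^{2j\sqrt\epsilon},\qquad \hat\tau_j=(1+\epsilon)\tau_j,\qquad W(\tau)=\Psi+(\tau-\epsilon\omega_-)X .
$$

Let $N\ge0$ be the least integer with $\tau_N\ge\omega_+$. Then

$$
N\le1+\frac1{2\sqrt\epsilon}\Big(\log\frac{3\omega_+}{\epsilon\omega_-}\Big)_+ .
$$

**Lemma 2.** Let $X>0$.

i) Suppose that $\Psi\le\omega_+X$ and

$$
p^TW(\tau_j)p>\varphi_{\hat\tau_j}(Lp)\qquad\text{for all }p\ne0,\ j=0,\dots,N. \tag{5}
$$

Then $a_H>2|c_H|$ on $\mathcal S$ for all $H$.

ii) Suppose that

$$
a_H\ge2(1+\epsilon)|c_H|+2\epsilon\omega_-\quad\text{on }\mathcal S,\text{ for all }H. \tag{6}
$$

Then, for all $p$ and all $\tau\ge0$,

$$
p^TW(\tau)p\ge\varphi_{(1+\epsilon)^2\tau}(Lp)+\epsilon\omega_-\,p^TXp. \tag{7}
$$

*Proof.* i) Fix $p\in\mathcal S$. Since $\epsilon\omega_-=3\tau_0$, condition (5) reads

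$$
a_H+\tau_j-3\tau_0>3(\hat\tau_jc_H^2)^{1/3}\quad\text{for all }H,j.
$$

The case $j=0$ gives $a_H>2\tau_0$ for all $H$. Therefore $a_H<a_H+a_{-H}=2p^T\Psi p\le2\tau_N$.

For each $H$ we can thus write $a_H=2\tau_je^t$, with $0\le j\le N$ and $|t|\le\sqrt\epsilon$. For this $j$,

$$
(1+\epsilon)c_H^2<\frac{(a_H+\tau_j)^3}{27\tau_j}
=\frac{a_H^2}{4}\Big(\frac{e^{-2t/3}+2e^{t/3}}{3}\Big)^3
\le\frac{a_H^2}{4}e^{3t^2/8}.
$$

The last step is Hoeffding's lemma [17]: a random variable $U$ with mean zero and values in an interval of length one satisfies $\mathbb E e^{tU}\le e^{t^2/8}$. Since $e^{3\epsilon/8}\le1+\epsilon$, the claim follows.

ii) On $\mathcal S$, condition (6) and AM–GM give

$$
a_H+\tau-\epsilon\omega_-\ge2(1+\epsilon)|c_H|+\tau+\epsilon\omega_-\ge3\big((1+\epsilon)^2\tau c_H^2\big)^{1/3}+\epsilon\omega_- .
$$

This holds for all $H$, which is (7) on $\mathcal S$. Homogeneity extends it to all $p$. ∎

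We recall Petersen's lemma [5] (see also [8, Lemma 2]): $\Omega>\mathrm{symm}(DHM)$ for all $H$ if and only if $\Omega>\delta DD^T+\delta^{-1}M^TM$ for some $\delta>0$. The next lemma is a cubic analogue. Its proof is the usual eigenvalue argument for an optimal scalar scaling.

**Lemma 3.** Let $W$, $M_1$, $M_2$ be symmetric, with $W>0$ and $M_1\ge0$. Then

$$
p^TWp>3(p^TM_1p)^{1/3}(p^TM_2p)_+^{2/3}\quad\text{for all }p\neq0
$$

if and only if $W>\nu^2M_1+2\nu^{-1}M_2$ for some $\nu>0$.

*Proof.* Sufficiency follows from AM–GM. For necessity, assume $W=I$ after a congruence. If $M_2\le0$, any small $\nu$ works.

Otherwise, add a small positive multiple of $I$ to $M_1$. By compactness of the sphere, the hypothesis is preserved. The function $g(\nu)=\lambda_{\max}(\nu^2M_1+2\nu^{-1}M_2)$ now tends to $+\infty$ at both ends of $(0,\infty)$, so it has a minimizer $\nu$.

The derivative of the matrix at $\nu$ is a positive multiple of $\nu^3M_1-M_2$. This form cannot be definite on the top eigenspace, since a small change of $\nu$ would then decrease $g$. Hence some unit vector $p$ in that eigenspace satisfies $p^TM_2p=\nu^3p^TM_1p$. It follows that

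$$
g(\nu)=3\nu^2p^TM_1p=3(p^TM_1p)^{1/3}(p^TM_2p)^{2/3}<1.\qquad∎
$$

## 3 Main results

### 3.1 Design of QGCCs

Let $Y_i$ be the $i$-th row of $Y$, and let $\Lambda_j=\mathrm{symm}(AX+BY)+(\epsilon\omega_--\tau_j)X$.

**Theorem 1.** Given system (1), the polytope $\mathcal P$ and $\epsilon\in(0,1]$, consider the conditions

$$
X>0,\qquad\begin{pmatrix}1&x_{(i)}^T\\x_{(i)}&X\end{pmatrix}\ge0\ \ (i\le r),\qquad
\begin{pmatrix}u_{i,\max}^2&Y_i\\Y_i^T&X\end{pmatrix}\ge0\ \ (i\le m), \tag{8}
$$

$$
\begin{pmatrix}\Lambda_j&Z^T&L^T\\Z&-\mathcal Q^{-1}&0\\L&0&-\Theta_j\end{pmatrix}<0,\qquad j=0,\dots,N, \tag{9}
$$

where each $\Theta_j$ is a $\hat\tau_j$-multiplier.

a) If (8)–(9) hold, then $(X^{-1},YX^{-1})$ is a certificate for $\mathcal P$. In particular, $u=YX^{-1}x$ is a QGCC with cost matrix $X^{-1}$ and satisfies (2).

b) Every certificate for $\mathcal P$ arises in this way, for all sufficiently small $\epsilon$.

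c) For any given $\epsilon$, if $(P_0,K)$ is a certificate for $(1+\epsilon)\mathcal P$, then (8)–(9) hold with $X=(1+\epsilon)^{-2}P_0^{-1}$, $Y=KX$ and suitable multipliers.

*Proof.* By Schur complements, (8) is equivalent to (C1)–(C2), and (9) is equivalent to

$$
W(\tau_j)>L^T\Theta_j^{-1}L. \tag{10}
$$

Inequality (10) and Definition 2 give (5). Lemmas 1 and 2 then prove a).

In case b), compactness of $\mathcal S$ and of the set of matrices $H$ gives (6) for all small $\epsilon$. In case c), (6) follows from (3). So (7) holds in both cases, and $W(\tau)\ge\epsilon\omega_-X>0$ for $\tau\ge0$. Define

$$
\Theta(\tau)=LW(\tau)^{-1}L^T,\qquad\text{so that}\qquad\mathcal E(\Theta(\tau))=\{Lp:p^TW(\tau)p\le1\}.
$$

Since $W(\tau_j)\le(\omega_++\tau_N)X$, inequality (7) gives

$$
\varphi_{\hat\tau_j}\le1-\mu\ \text{ on }\mathcal E(\Theta(\tau_j)),\qquad \mu=\min\Big\{1,\frac{\epsilon\omega_-}{\omega_++\tau_N}\Big\}. \tag{11}
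$$

Let $\Theta_j=\Theta(\tau_j)+\sigma^2I$. Every point of $\mathcal E(\Theta_j)$ is within distance $\sigma$ of $\mathcal E(\Theta(\tau_j))$. Hence $\Theta_j$ is a $\hat\tau_j$-multiplier for small $\sigma>0$.

Finally, $\Theta_j>LW(\tau_j)^{-1}L^T$ implies $\begin{pmatrix}W(\tau_j)&L^T\\L&\Theta_j\end{pmatrix}>0$, which gives (10). ∎

By b), every solution of [1, Theorem 1] is recovered with the same gain and cost matrix.

**Remark 1.** Suppose $D=0$ and $q_H(\zeta)=(g^T\zeta)M\zeta$ for a vector $g$ and a matrix $M$. This covers all single-input bilinear systems and the Lorenz nonlinearity. For $W(\tau_j)>0$, Lemma 3 shows that (5) is equivalent to

$$
W(\tau_j)>\hat\tau_j\nu_{j\pm}^2Z^Tgg^TZ\pm\nu_{j\pm}^{-1}\,\mathrm{symm}(MZ)
$$

for both signs and some $\nu_{j\pm}>0$. Two scalars then replace $\Theta_j$ without loss, whatever the value of $k$.

### 3.2 Global choice of the multipliers

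The constraint that $\Theta_j$ be a multiplier need not be convex. The next theorem removes it from the optimization.

Let $\kappa\ge2$ be an upper bound on $r_0^{\pm1}$, $\|\mathcal Q^{\pm1}\|$, $\|(A\ B)\|$, $\|D\|$, $\|E\|$ and $\max_{H,\,|\zeta|\le1}|q_H(\zeta)|$. All constants implied by $O(\cdot)$ are absolute.

**Theorem 2.** Given system (1), $\mathcal P$ and $\epsilon\in(0,1]$, one can construct a list of at most

$$
\exp\big(O(k^2\log^3(k\kappa/\epsilon))\big) \tag{12}
$$

sequences $(\Theta_0,\dots,\Theta_N)$ with the following properties.

a) For every sequence in the list, each solution $(X,Y)$ of the LMIs (8)–(9) gives a certificate for $\mathcal P$.

b) If $(1+\epsilon)\mathcal P$ has a certificate, then (8)–(9) are feasible for some sequence in the list.

If $E=0$, the bound (12) improves to $(\kappa/\epsilon)^{O(k^2\log^2(2k/\epsilon))}$. In both cases, the number of elementary real operations needed to build the list obeys the same bound, times a polynomial in the dimensions of the data.

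*Proof.* Suppose $(1+\epsilon)\mathcal P$ has a certificate, and take $X$, $W$ and $\Theta(\cdot)$ from the proof of Theorem 1c). We show that the unknown function $\Theta(\cdot)$ has a short approximate description, and then enumerate the descriptions. The encoding by rounded Taylor coefficients follows the classical entropy estimates for analytic functions [18].

*Step 1: margin and size.* In (11) we have $1/\mu\le(\kappa/\epsilon)^{O(1)}$, because $\tau_N\le\max\{\tau_0,e^2\omega_+\}$.

If $E=0$, then $\varphi_{\hat\tau_j}=(1+\epsilon)^{-1/3}\varphi_{(1+\epsilon)^2\tau_j}$, and $(1+\epsilon)^{-1/3}\le1-\epsilon/5$. By (7), the inequality in (11) then holds with $\mu=\epsilon/5$, and we use this value instead.

If $p^TW(\tau)p\le1$, then $|p|^2\le(\epsilon\omega_-r_0^2)^{-1}$. Moreover, $\Psi\ge0$ gives $|Zp|\le2\kappa^2|p|$. Thus all the ellipsoids $\mathcal E(\Theta(\tau))$ lie in the ball of radius

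$$
\beta=\max\Big\{1,\frac{1+2\kappa^2}{r_0\sqrt{\epsilon\omega_-}}\Big\}.
$$

On the ball of radius $2\beta$, each $\varphi_{\hat\tau_j}$ is Hölder continuous with exponent $2/3$ and constant $(\kappa/\epsilon)^{O(1)}$. This follows from (4) and the inequality $\big||s|^{2/3}-|t|^{2/3}\big|\le|s-t|^{2/3}$. We can therefore fix $\sigma\in(0,1]$ from the data alone, with $1/\sigma\le(\kappa/\epsilon)^{O(1)}$, so that these functions vary by at most $\mu/4$ over distances at most $\sigma$.

Put $\tilde\Theta=\Theta+\sigma^2I$. Suppose that

$$
\tilde\Theta(\tau_j)\le\Theta_j\le(1+\mu/4)\tilde\Theta(\tau_j). \tag{13}
$$

Then (10) holds, $\Theta_j\le4\beta^2I$, and

$$
\varphi_{\hat\tau_j}\le(1+\mu/4)(1-3\mu/4)\le1-\mu/2\quad\text{on }\mathcal E(\Theta_j). \tag{14}
$$

*Step 2: one dyadic interval.* Let $t>0$, and suppose we know a matrix $T=JJ^T$, with $J$ square, such that $\tilde\Theta(t)\le T\le2\tilde\Theta(t)$.

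Since $W(t)=W(0)+tX\ge tX$, the matrix $U=tW(t)^{-1/2}XW(t)^{-1/2}$ satisfies $0\le U\le I$. For $0\le s\le1/2$, the Neumann series gives

$$
\tilde\Theta((1-s)t)=\tilde\Theta(t)+\sum_{l\ge1}s^lLW(t)^{-1/2}U^lW(t)^{-1/2}L^T
=J\Big(\sum_{l\ge0}s^lC_l\Big)J^T,
$$

where $0\le C_l\le I$ for all $l$.

Let $\eta=\mu/48$ and $l_0=\lceil\log_2(2/\eta)\rceil$. For $l<l_0$, round the entries of $C_l$ to the nearest multiples of $\eta/k$. This gives symmetric matrices $\hat C_l$ with $\|\hat C_l-C_l\|\le\eta$. Set

$$
\hat\Theta((1-s)t)=J\Big(3\eta I+\sum_{l<l_0}s^l\hat C_l\Big)J^T .
$$

Rounding contributes an error of norm at most $2\eta$, and truncation at most $\eta$. Since $\tilde\Theta$ is nonincreasing, on $[t/2,t]$ we obtain

$$
\tilde\Theta\le\hat\Theta\le\tilde\Theta+6\eta T\le(1+\mu/4)\tilde\Theta .
$$

So $\Theta_j=\hat\Theta(\tau_j)$ satisfies (13) whenever $\tau_j\in[t/2,t]$. Moreover, $\hat\Theta(t/2)$ can serve as the matrix $T$ for the next interval.

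*Step 3: enumeration.* Start at $t=\tau_N$. A valid first matrix $T$ is obtained by rounding $\tilde\Theta(\tau_N)$ with error at most $\sigma^2/2$ in norm and adding $\sigma^2I/2$. There are $(k\kappa/\epsilon)^{O(k^2)}$ possible outcomes.

The range $[\tau_0,\tau_N]$ is covered by $O(\log(\kappa/\epsilon))$ dyadic intervals. Each has $\exp(O(k^2\log^2(2k/\mu)))$ possible tuples $(\hat C_l)$. Enumerating all choices gives

$$
\exp\big(O(k^2\log(\kappa/\epsilon)\log^2(2k/\mu))\big)
$$

candidate sequences. The enumeration uses only the data, and one candidate satisfies (13). The two values of $\mu$ give the two stated bounds.

*Step 4: removing invalid candidates.* Discard a candidate unless $0<\Theta_j\le4\beta^2I$ for all $j$.

For fixed $\xi$, the expression in (4) depends on $H$ only through

$$
(D^Tp)^TH(E\zeta)\qquad\text{and}\qquad(D^Tx)^TH\sum_ip_i(R_ix+S_iu).
$$

Thus $H$ can be compressed to a contraction of size at most $2\times2$. A grid of $(k\kappa/\epsilon)^{O(k)}$ feasible points, in $\xi$ and in this contraction, gives the maximum of $\varphi_{\hat\tau_j}$ over $\mathcal E(\Theta_j)$ from below, with error at most $\mu/2$.

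Keep a candidate if all its grid maxima are at most $1-\mu/2$. Every retained sequence consists of multipliers, so a) follows from Theorem 1. By (14), the candidate satisfying (13) is retained, which proves b). ∎

### 3.3 Design by a single LMI problem

Choose matrices $B_q$ and $C_q$ such that

$$
\max_H|p^Tq_H(\zeta)|\le|B_q^Tp|\,|C_q\zeta|^2\quad\text{for all }p,\zeta. \tag{15}
$$

This is always possible, for instance with $B_q=\kappa B_c$ and $C_q=C_c$. We say that (15) is *$\chi$-tight*, with $\chi\ge1$, if its right-hand side never exceeds $\chi$ times its left-hand side. Two cases are of interest.

- *Semidefinite term.* If $q_H(\zeta)=b\,x^TFx$ with $F\ge0$, take $B_q=b$ and $C_q=(F^{1/2}\ 0)$. Then $\chi=1$.
- *Unstructured term.* Let $F_i=G_i=S_i=0$ and $R_i=b_i\otimes D^T$, where $b_i^T$ is the $i$-th row of $B_q$. Then $p^Tq_H(\zeta)=x^TDH(B_q^Tp\otimes D^Tx)$, whose maximum is $|B_q^Tp||D^Tx|^2$. So $\chi=1$ with $C_q=(D^T\ 0)$.

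In the second case, one may add a nominal term with $|\sum_ip_ix^TF_ix|\le\vartheta|B_q^Tp||D^Tx|^2$. Then (15), written with $(1+\vartheta)B_q$, is $(1+\vartheta)$-tight.

**Theorem 3.** Assume (15) and let $\epsilon\in(0,1]$. Consider (8) together with

$$
\begin{pmatrix}
\Lambda_j+\delta_jDD^T&Z^T&Z^TE^T&Z^TC_q^T&\nu_jB_q\\
Z&-\mathcal Q^{-1}&0&0&0\\
EZ&0&-\delta_jI&0&0\\
C_qZ&0&0&-\frac{\nu_j}{2}I&0\\
\nu_jB_q^T&0&0&0&-\hat\tau_j^{-1}I
\end{pmatrix}<0,\qquad j=0,\dots,N. \tag{16}
$$

These are LMIs jointly in $X$, $Y$ and the scalars $\delta_j,\nu_j$.

a) Every solution gives a certificate $(X^{-1},YX^{-1})$ for $\mathcal P$.

b) Let (15) be $\chi$-tight and $E=0$. If $(1+\epsilon)\chi\mathcal P$ has a certificate, then the LMIs are feasible.

c) Let (15) be $\chi$-tight and $E$ be arbitrary. If $4(1+\epsilon)\chi\mathcal P$ has a certificate for the system with $E$ replaced by $2E$, then the LMIs are feasible.

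*Proof.* By Schur complements, (16) means that $\delta_j,\nu_j>0$ and

$$
W(\tau_j)>\big[\delta_jDD^T+\delta_j^{-1}Z^TE^TEZ\big]+\big[\hat\tau_j\nu_j^2B_qB_q^T+2\nu_j^{-1}Z^TC_q^TC_qZ\big]. \tag{17}
$$

Write $h(p)=|B_q^Tp||C_qZp|^2$.

a) As a quadratic form in $p$, the first bracket is at least $2p^TDHEZp$. By AM–GM, the second is at least $3(\hat\tau_jh(p)^2)^{1/3}$. With (15), this gives (5), and Lemmas 1 and 2 apply.

b) Apply Lemma 1iii) with $\lambda=(1+\epsilon)\chi$. Then (8) holds. Maximizing over $H$ in (3) gives

$$
p^T\Psi p>2(1+\epsilon)h(p)+\epsilon\omega_-\quad\text{on }\mathcal S. \tag{18}
$$

Hence $p^TW(\tau_j)p>2(1+\epsilon)h(p)+\tau_j\ge3(\hat\tau_jh(p)^2)^{1/3}$ on $\mathcal S$.

Use Lemma 3 with $M_1=\hat\tau_jB_qB_q^T$ and $M_2=Z^TC_q^TC_qZ$. It provides $\nu_j$ such that $W(\tau_j)$ exceeds the second bracket of (17). Since $E=0$, any small $\delta_j>0$ completes the solution.

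c) Apply Lemma 1iii) to the modified system, with $\lambda=4(1+\epsilon)\chi$. Then (8) holds and, on $\mathcal S$,

$$
p^T\Psi p-4p^TDHEZp>2\lambda|c_H(p)|+(\lambda^2-1)\omega_- . \tag{19}
$$

In particular, $\Psi/2>\mathrm{symm}(DHEZ)$ for all $H$. By Petersen's lemma, $\Psi/2$ exceeds the first bracket of (17) for some $\delta_j$.

The same inequality for $-H$ shows that the left-hand side of (19) is less than $2p^T\Psi p$. Dividing by $4$ and maximizing over $H$, we obtain (18) with $\Psi/2$ in place of $\Psi$. As in b), $W(\tau_j)-\Psi/2$ exceeds the second bracket for some $\nu_j$. Adding the two inequalities gives (17). ∎

**Example 1 (an unbounded gain).** For $M\ge1$, consider

$$
\dot x_1=-M^2x_1,\qquad\dot x_2=x_2+u+(x_1+x_2)^2,\qquad|u|\le1,
$$

written with symmetric $F_i$. Let $Q=I$, $R=1$ and $\mathcal P_\varrho=\varrho\,([-M,M]\times[-1,1])$.

The condition of [1, Theorem 1] implies that the frozen matrix

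$$
\begin{pmatrix}-M^2&0\\K_1+y_1+y_2&1+K_2+y_1+y_2\end{pmatrix}
$$

is Hurwitz for every $y$ in the certified ellipsoid. So does the condition of [8, Theorem 1]. The point $y=(\varrho M,0)$ forces $K_2<-\varrho M$, while the input bound at $(0,\varrho)$ forces $|K_2|\varrho\le1$. With the input bound imposed, both conditions therefore require $\varrho<M^{-1/2}$.

Now take $K=(0\ \ {-2})$ and $P=16\,\mathrm{diag}(M^{-2},1)$. On $\{V\le1\}$ we have $|x_2|\le1/4$. Hence $|u|\le1/2$, $\dot V\le-16|x|^2$ and $\zeta^T\mathcal Q\zeta\le5|x|^2$. This is a certificate for $\mathcal P_\varrho$ when $32\varrho^2\le1$.

Here $\chi=1$ and $E=0$. By Theorem 3b) with $\epsilon=1/20$, the LMIs (8), (16) are feasible at $\varrho=1/6$ for every $M$. The certified polytope is larger by a factor of at least $\sqrt M/6$.

### 3.4 Limits of efficient design

Theorem 2 is efficient only for small $k$, and Theorem 3 is tight only for small $\chi$. Some restriction on the system is unavoidable.

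**Theorem 4.** Fix an integer $d\ge1$ and let $\Gamma=2^{n^d}$. For systems (1) with rational data, $D=0$, $G_i=0$ and a simplex $\mathcal P$, it is NP-hard to distinguish between the following cases:

a) $\mathcal P$ has a certificate;

b) some point of $\Gamma^{-1}\mathcal P$ cannot be driven asymptotically to the origin by any measurable input satisfying (2).

*Proof.* We reduce from graph 3-colourability, which is NP-complete [19]. Let the graph have $g$ vertices. By adding isolated vertices, we may assume that $g$ exceeds any fixed constant. For each vertex $i$ and colour $\gamma\in\{1,2,3\}$, set

$$
\dot s_i=s_i+\sum_\gamma v_{i\gamma},\qquad\dot v_{i\gamma}=-v_{i\gamma}+u_{i\gamma},\qquad\dot y_{i\gamma}=-y_{i\gamma}+v_{i\gamma}^2,
$$

$$
\dot\theta=-\theta+\theta^2+M\sum_{\text{edges }\{i,j\}}\sum_\gamma y_{i\gamma}y_{j\gamma}.
$$

Here $n=7g+1$, $|u_{i\gamma}|\le1$, $Q=I$ and $R=I$. Put $\varrho=1/(\Gamma n^3(n+1))$ and $M=2\cdot300^2\varrho^{-6}$.

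Let $x^\circ$ have all $s_i=1$ and all other entries zero. With $\mathbf 1$ the all-ones vector and $e_i$ the coordinate vectors, define

$$
\mathcal P=n^{-3}\,\mathrm{conv}\{x^\circ+M^{-1}\mathbf 1,\,-M^{-1}e_1,\dots,-M^{-1}e_n\}.
$$

This simplex contains the origin in its interior, and its barycentre is $\Gamma\varrho x^\circ$. The data have polynomial bit length.

*Suppose there is a proper colouring $\gamma(\cdot)$.* Use $u_{i\gamma(i)}=-4s_i-2v_{i\gamma(i)}$ and set the other inputs to zero. Obtain $\tilde x$ from $x$ by multiplying $v_{i\gamma}$ and $y_{i\gamma}$ by $M$ whenever $\gamma\ne\gamma(i)$.

Each product $y_{i\gamma}y_{j\gamma}$ in $\dot\theta$ contains a rescaled factor. Thus all quadratic coefficients in the new coordinates are at most $1$, and the quadratic part has norm $O(n)|\tilde x|^2$.

The closed-loop linear part $\tilde A$ is block diagonal, with blocks of size at most $4$. These have all eigenvalues equal to $-1$ and depend continuously on $M^{-1}\in[0,1]$. So the solution of $\mathrm{symm}(\tilde P\tilde A)=-I$ satisfies $\tilde P>0$ and $\|\tilde P^{\pm1}\|=O(1)$.

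Let $V=n^4\tilde x^T\tilde P\tilde x$. On $\{V\le1\}$ we have $|\tilde x|=O(n^{-2})$. For large $n$, the bounds (2) hold there and

$$
\dot V+|x|^2+|u|^2\le\big(-n^4+O(n^3)+21\big)|\tilde x|^2<0\qquad(x\ne0).
$$

At the vertices of $\mathcal P$ we have $|\tilde x|\le2n^{-5/2}$, so $V=O(1/n)\le1$. Hence a) holds.

*Suppose there is no proper colouring.* Assume that an admissible input drives $\varrho x^\circ\in\Gamma^{-1}\mathcal P$ to the origin. Boundedness of $s_i$ gives $\int_0^\infty e^{-t}\sum_\gamma v_{i\gamma}\,dt=-\varrho$. For each $i$, choose $\gamma(i)$ with $\int_0^\infty e^{-t}|v_{i\gamma(i)}|\,dt\ge\varrho/3$.

Let $T=\log(6/\varrho)$. Since $|v_{i\gamma}|\le1$, the part of this integral over $[0,T]$ is at least $\varrho/6$. By Cauchy–Schwarz, $\int_0^Tv_{i\gamma(i)}^2\,dt\ge\varrho^2/18$. Therefore

$$
y_{i\gamma(i)}(t)\ge e^{-T-1}\varrho^2/18\ge\varrho^3/300\qquad\text{for }t\in[T,T+1].
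$$

Some edge has $\gamma(i)=\gamma(j)$, and all the $y_{i\gamma}$ and $\theta$ are nonnegative. Thus $\dot\theta\ge-\theta+2$ on $[T,T+1]$, which gives $\theta(T+1)\ge2(1-e^{-1})>1$. From then on, $\dot\theta\ge\theta^2-\theta$ keeps $\theta$ above $1$. This contradiction proves b). ∎

Consequently, unless P = NP, no polynomial-time sufficient condition for a QGCC on $\mathcal P$ can succeed whenever $\Gamma\mathcal P$ has a certificate.

### 3.5 Design of G$\mathcal L_2$PCs

The characterization extends to the guaranteed $\mathcal L_2$-performance controllers (G$\mathcal L_2$PCs) of [1]. Call $(P,K)$ an *$\mathcal L_2$ certificate* if (C2) holds and

$$
\dot V+z^Tz-w^Tw<0\quad\text{for all }H,w,\text{ whenever }0<V(x)\le1 .
$$

This is the object produced by [1, Theorem 2]. It gives local exponential stability for $w=0$. For $x(0)=0$ and $\|w\|_2\le1$, integration gives $V\le1$ and $\|z\|_2\le\|w\|_2$.

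**Corollary 1.** Let $X>0$. The pair $(X^{-1},YX^{-1})$ is an $\mathcal L_2$ certificate if and only if there exist $\epsilon\in(0,1]$, numbers $\omega_\pm>0$ and $\hat\tau_j$-multipliers $\Theta_j$ such that the input LMIs in (8) hold and

$$
-\mathrm{symm}(AX+BY)\le\omega_+X,\qquad
\begin{pmatrix}\Lambda_j+B_wB_w^T&XC^T&L^T\\CX&-I&0\\L&0&-\Theta_j\end{pmatrix}<0,\quad j=0,\dots,N .
$$

*Proof.* We have $\max_w(2p^TB_ww-w^Tw)=|B_w^Tp|^2$. Redefine

$$
\Psi=-\mathrm{symm}(AX+BY)-XC^TCX-B_wB_w^T .
$$

As in Lemma 1i), the dissipation inequality is equivalent to $a_H>2|c_H|$ on $\mathcal S$ for all $H$. The stated LMIs give $\Psi\le\omega_+X$ and (10), so Lemma 2i) proves sufficiency.

For necessity, take $\omega_-=1$, $\omega_+$ large, and $\epsilon$ small enough for (6). The multipliers are then constructed as in the proof of Theorem 1b). ∎

## 4 Conclusions

The sufficient condition of [1] for guaranteed cost control of uncertain NQSs has been replaced by an exact description of the same class of certificates. Up to a factor $1+\epsilon$ in the polytope, the global design problem reduces to finitely many LMI problems. Their number is controlled by the nonlinear and uncertain channels, the accuracy and the conditioning. One problem suffices for semidefinite or unstructured quadratic terms with a known linear part, while the general problem is NP-hard to approximate.

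The optimality statements concern linear gains and quadratic Lyapunov functions. We have not determined how much nonlinear feedback or other Lyapunov functions can gain, nor whether the bound (12) can be made polynomial for fixed $k$.
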